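# Sharp Constants for Kernel-Based Likelihood-Free Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a background and a signal distribution are each simulated $n$ times, and that $m$ real observations must be screened for a fraction $\delta$ of signal. Gerber, Jiang, Polyanskiy and Sun showed that $m$ can be traded against $n$ when the two distributions are $\epsilon$ apart in maximum mean discrepancy (MMD). Their bounds have unspecified constants, and do not match in $\delta$, in the error probability, or in the level $R$ of misspecification. In this work we (a) strengthen their upper bound, under the same assumptions, to one with the optimal leading constant; (b) find the minimax value of $m$ up to a factor $1+o(1)$ for every strictly positive kernel, when $(1+R)\epsilon$ is small and $n$ is a large multiple of the least feasible budget; and (c) identify an optimal statistic. In the well-specified case this statistic replaces the kernel operator $K$ by $I-\sqrt{I-tK}$. Misspecification, previously charged a factor $(1+R)^2$ in $m$, turns out to cost at most $25/16$.

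## 1 Testing Simulated Hypotheses

In many experiments the competing hypotheses are available only through simulators. Likelihood-free hypothesis testing (LFHT) is a minimax model of this situation. It goes back to [6, 7], and Gerber and Polyanskiy [2] described how simulations and real observations can be exchanged for one another. Other work treats small error probabilities [3, 8], Gaussian sequence models [4] and unequal simulation budgets [5]. The *mixed* problem (mLFHT) was introduced in [1] to model searches for a rare signal.

These minimax results locate the trade-off curve at best up to constant factors. The constant matters to anyone who must pay for the data or choose between two rate-optimal statistics.

**Contributions.** Theorem 3.1 is a non-asymptotic upper bound for every square-integrable kernel. It improves the main theorem of [1] in both its rate and its constant. Theorem 3.2 gives the exact trade-off curve of a given kernel, at fixed and vanishing error probabilities alike. Both are stated through one convex program, whose dual solution tells us how to reweight the spectrum of the kernel.

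### 1.1 The Mixed Problem

Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$. Let $K=\sum_j\lambda_je_j\otimes e_j\in L^2(\mu\otimes\mu)$, where $\lambda_j\ge0$ and $(e_j)$ is an orthonormal basis of $L^2(\mu)$. Write $\mathcal D$ for the distributions whose $\mu$-density is at most $C$. With $Pf=\int f\,dP$,
$$\operatorname{MMD}^2(P,Q)=\sum_j\lambda_j(Pe_j-Qe_j)^2 .$$
We observe independent samples $X,Y,Z$ of sizes $n,n,m$ from $P_X,P_Y,P_Z\in\mathcal D$. We assume
$$\operatorname{MMD}(P_X,P_Y)\ge\epsilon,\qquad \operatorname{MMD}\big(P_Z,(1-\nu)P_X+\nu P_Y\big)\le R\operatorname{MMD}(P_X,P_Y),$$
where $\nu\in\mathbb R$ minimizes the left side of the second inequality. The task is to test
$$H_0:\nu=0\quad\text{versus}\quad H_1:\nu\ge\delta .\tag{mLFHT}$$
The *total error* of a test is the sum of its worst-case errors under the two hypotheses, and we want it to be at most $\alpha$. Throughout, $\epsilon>0$, $\delta\in(0,1]$, $R\ge0$, $\alpha\in(0,1/2]$, and
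$$L=\log(16/\alpha),\qquad z=\Phi^{-1}(1-\alpha/2),$$
where $\Phi$ is the standard normal distribution function. Unadorned norms are $\ell^2$ norms.

### 1.2 The Known Trade-off

By [1, Theorem 3.1], total error $\alpha$ is attainable if
$$\min\{m,n\}\gtrsim\frac{(1+R)^2C\|\lambda\|_\infty L}{\delta^2\epsilon^2}\quad\text{and}\quad\min\{n,\sqrt{nm}\}\gtrsim\frac{C\|\lambda\|L}{\delta\epsilon^2}.\tag{1}$$
The accompanying lower bound [1, Theorem 3.2] requires a bounded kernel with a constant top eigenfunction. It does not involve $R$, and it differs from (1) in $\delta$ and $L$.

## 2 The Filtered Test Statistic

### 2.1 Coordinates for the MMD

Products of sequences are taken coordinatewise. For a non-increasing, non-negative $\sigma\in\ell^2$, put $\langle g,h\rangle_\sigma=\sum_j\sigma_jg_jh_j$.

A *chart* is a pair $(\sigma,\varphi)$, with $\sigma_j>0$ and $\varphi_j\in L^2(\mu)+\mathbb R$, such that
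$$\operatorname{MMD}(P,Q)=\|P\varphi-Q\varphi\|_\sigma\quad\text{for all }P,Q\in\mathcal D.$$
We require all but finitely many $\varphi_j$ to be a common multiple of distinct $e_i$. Then $f_v=\sum_jv_j\varphi_j$ is defined for each $v\in\ell^2$. The chart *covers* $P$ if $Pf_v^2\le\|v\|^2$ for all $v$.

The *basic chart* has $\sigma_j=C\lambda_j$ and $\varphi_j=e_j/\sqrt C$, with zero eigenvalues dropped. It covers all of $\mathcal D$.

### 2.2 The Optimal Filter

For $\rho\in[0,\infty]$ define
$$G_\rho(\sigma)=\inf\Big\{\sum_j\frac{\epsilon^4\pi_j^2\beta_j^2}{\sigma_j\epsilon^2\pi_j+2\sigma_j^2/n}\ :\ \mathbb E_\pi\beta=1,\ \operatorname{var}_\pi\beta\le4\rho^2\Big\}.\tag{2}$$
Here $\pi$ ranges over finitely supported probability vectors on $\{j:\sigma_j>0\}$, and $\beta$ over real sequences. We abbreviate $G=G_{R/\delta}$ and set
$$n^\star(\sigma)=\frac{(1+R^2)\sigma_1L}{\delta^2\epsilon^2}+\frac{\|\sigma\|\sqrt L}{\delta\epsilon^2}.$$
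Informally, $G$ is the best squared signal-to-noise ratio that a witness function trained on $n$ simulations can guarantee. The witness is built from the following weights.

**Proposition 2.1.** *Let $\sigma\ne0$ and $\rho<\infty$. There are $\tau>0$ and a filter $w$, with $0\le w_j\le2\tau\sigma_j$, such that $G_\rho=\tau\epsilon^2-2\|w\|^2/n$ and*
$$2\langle g,wh\rangle-\|wh\|^2\ge\tau\|h\|_\sigma^2\tag{3}$$
*for all $g,h\in\ell^2$ with $\langle g-h,h\rangle_\sigma=0$ and $\|g-h\|_\sigma\le2\rho\|h\|_\sigma$.*

**Proposition 2.2.** *We have*
$$G_0=\max_{0\le t\le1/\sigma_1}\Big\{t\epsilon^2-\frac2n\sum_j\big(1-\sqrt{1-t\sigma_j}\big)^2\Big\},\qquad G_\infty=\frac{\epsilon^4}{\sigma_1\epsilon^2+2\|\sigma\|^2/n}.$$
*Moreover, $G_\infty\le G_\rho\le G_0\le\frac{25}{16}G_\infty$ and $G_\rho\le\big(1+\frac1{4\rho^2}\big)G_\infty$.*

### 2.3 Test Statistic

Fix a chart, a small $\gamma>0$, and the filter $w$ for $\rho=R/\delta$. Put
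$$\vartheta=n^\star(\sigma)/n,\qquad B=\lceil\gamma L\rceil,\qquad k=\lfloor(1-\gamma)n/B\rfloor.$$
The features have only two moments, so the test has to be made robust. The majority vote used for this in [1] would lose the constant, and we proceed differently.

**Phase 1: training.** Let
$$\phi(x)=w\varphi(x)\,\mathbf 1\big\{\|w\varphi(x)\|^2\le\sqrt\vartheta\,n\|w\|^2/L\big\}.$$
Split the first $kB$ pairs $(X_i,Y_i)$ into $B$ blocks of size $k$. For $S\subseteq[B]$, let $u_S$ be the average of $\phi(Y_i)-\phi(X_i)$ over the blocks in $S$. Call $S$ *large* if $|S|\ge(1-2\gamma)B$. For large $S$, let $v_S$ be a shortest vector among the $u_{S'}$ with $S'\subseteq S$ and $|S'|\ge(1-3\gamma)B$.

**Phase 2: evaluation.** From $N$ observations $x_i\sim P$, form Catoni's estimate [15]
$$\widehat Pf_v=\frac1{Na}\sum_i\psi\big(af_v(x_i)\big),\qquad a=\frac{\sqrt{2(1+\gamma)L/N}}{\|v\|},$$
where $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\widehat Pf_0=0$. Using $Z$ and the remaining simulations, compute
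$$T_S=\widehat P_Zf_{v_S}-(1-\delta/2)\,\widehat P_Xf_{v_S}-(\delta/2)\,\widehat P_Yf_{v_S}.$$

**Phase 3: decision.** Output $\Psi=1$ if and only if there is a set $S^\circ$ of at least $(1-\gamma)B$ blocks such that $T_S>0$ for every large $S\subseteq S^\circ$.

## 3 Minimax Sample Complexity

### 3.1 An Upper Bound for Every Kernel

**Theorem 3.1.** *For each $\eta\in(0,1)$ there are $\gamma$ and $c_\eta$, depending only on $\eta$, with the following property. For all $\mu,K,C,\epsilon,\delta,R,\alpha$, the test $\Psi$ built from the basic chart has total error at most $\alpha$ provided*
$$n\ge c_\eta\,n^\star(C\lambda)\qquad\text{and}\qquad m\ge(1+\eta)\frac{8L}{\delta^2G(C\lambda)}.$$

By Proposition 2.2, whatever the value of $R$, the second condition holds as soon as
$$m\ge(1+\eta)\frac{8L}{\delta^2}\Big(\frac{C\|\lambda\|_\infty}{\epsilon^2}+\frac{2C^2\|\lambda\|^2}{n\epsilon^4}\Big).$$
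Thus (1) implies our conditions. The factor $(1+R)^2$ has disappeared from $m$, and the requirement on $nm$ is smaller by a factor of order $L$.

### 3.2 Matching Lower Bounds and the Exact Trade-off

For a particular kernel, the bound $C\lambda$ can be refined. Given $P\in\mathcal D$, let $\sigma(P)$ be the spectrum of the kernel covariance operator
$$\Sigma_P=\big(\sqrt{\lambda_i\lambda_j}\operatorname{cov}_P(e_i,e_j)\big)_{i,j}.$$
Define
$$G_K=\inf_{P\in\mathcal D}G(\sigma(P)),\qquad n_K^\star=\sup_{P\in\mathcal D}n^\star(\sigma(P)).$$
Let $m^\star(n)$ be the least $m$ for which some test has total error at most $\alpha$.

**Theorem 3.2.** *Suppose that all $\lambda_j>0$, that $\dim L^2(\mu)\ge3$ and that $C\mu(\mathcal X)>1$. Let $\eta\in(0,1)$. There are a universal $c>0$, a constant $c_\eta$ depending only on $\eta$, and $\epsilon_0=\epsilon_0(\eta,K,\mu,C)>0$ such that the following holds for all $\alpha,\delta,R,\epsilon$ with $(1+R)\epsilon\le\epsilon_0$.*

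*(a) If $n\le c\,n_K^\star$, then $m^\star(n)=\infty$.*

*(b) If $n\ge c_\eta n_K^\star$, then*
$$(1-\eta)\frac{4z^2}{\delta^2G_K}\ \le\ m^\star(n)\ \le\ (1+\eta)\frac{4z^2}{\delta^2G_K}.$$

*Remark 3.3.* Neither the kernel nor its eigenfunctions need be bounded, and $\mu$ may be infinite. The Gaussian kernel with a Gaussian base measure, which lies outside the lower bound of [1], is included. If $\mu$ is finite, any characteristic kernel becomes strictly positive after adding a constant, and this does not change the MMD.

### 3.3 Tightness of Theorems 3.1 and 3.2

**Range of validity.** Part (a) shows that the hypothesis on $n$ in part (b) is necessary up to a constant. That constant does not depend on the kernel. Hence (b) includes the sloping part $m\propto1/n$ of the curve whenever the effective rank $\|\sigma\|^2/\sigma_1^2$ is a large multiple of $(1+R^2)L/\delta^2$.

**Dependence on $R$.** The factor $1+R^2$ is unavoidable, but it falls on the simulations alone. In the range of (b), misspecification raises $m^\star$ by a factor of at most $25/16+O(\eta)$, and it acts only through $R/\delta$.

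**Choice of statistic.** The weights $w\propto\sigma$ correspond to the MMD witness of [1], and they attain $G_\infty$. At $R=0$ the optimal weights are instead $1-\sqrt{1-t\sigma_j}$, which give relatively more weight to the top of the spectrum.

**Dependence on $\delta$.** It is suggested in [1, Section 3.3] that $n$ need not grow as $\delta\to0$ if $m$ is large. Part (a) shows that it must.

### 3.4 Relation to Prior Results

**Discrete distributions.** Let $\mu$ be uniform on $[k]$ and $K(x,y)=\mathbf 1\{x=y\}$, so that the MMD is the $\ell^2$ distance. Suppose that $C>1$ and that $k/C\ge2$ is an integer. Here $\Sigma_P=\operatorname{diag}(p)-pp^\top$, so $\sigma_1$ and $\|\sigma\|^2$ are at most $C/k$. The uniform law on $k/C$ points has the eigenvalue $C/k$ with multiplicity $k/C-1$, and a uniform $\pi$ in (2) shows that $G=G_\infty$ for it. Therefore, in the range of Theorem 3.2(b),
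$$m^\star(n)=\big(1+O(\eta+C/k)\big)\frac{4z^2C}{k\delta^2\epsilon^2}\Big(1+\frac2{n\epsilon^2}\Big).$$
Letting $C\downarrow1$, $k\to\infty$ and $\alpha\to0$ shows that the constant $8$ in Theorem 3.1 cannot be lowered. For $\delta=1$ and $R=0$, the order of magnitude is known from [2, 3].

**Sharp constants elsewhere.** Exact constants are known for estimation [9] and detection [10] over ellipsoids, and for uniformity testing [11, 12]. Formally, if $\sigma_j=(1-a_j^2)_+$ with $a_j\ge0$, our filter equals Pinsker's $(1-a_j)_+$ at $t=1$. It becomes proportional to Ermakov's $(1-a_j^2)_+$ as $t\to0$. For a flat spectrum, $G_\infty$ is the expression familiar from Gaussian discriminant analysis [13]. We know of no earlier exact minimax constant for LFHT under MMD separation.

**Techniques.** The upper bound uses the block arguments of median-of-means estimation [14], Catoni's influence function [15], and the intersection argument behind resilience [16]. The lower bound integrates by parts in the prior, as in the van Trees inequality [17], and applies this to the power function of a test. Random perturbations along eigenfunctions also appear in [1].

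## 4 Conclusion

Once simulations are plentiful and the separation is small, the minimax number of real observations in mLFHT is $4z^2/(\delta^2G_K)$ to first order. A spectrally filtered witness function attains it. The appendix contains all proofs and a list of the cases that remain open.

# Appendix

## A Notation

The letter $c$ denotes universal constants and $c_\gamma$ denotes constants that depend only on $\gamma$. Both may change from line to line.

Parameters are chosen in the following order. First $\gamma$ is taken small in terms of $\eta$. Then $\vartheta=n^\star(\sigma)/n$ is required to be small in terms of $\gamma$. The thresholds $\epsilon_0$ and $m_0$ come last, and may depend on the kernel.

We use $z^2\le2L\le cz^2$, and $z^2\sim2L$ as $\alpha\to0$. By Mills' inequality, multiplying $\alpha$ by $e^{\pm x}$ changes $z^2$ by at most $2x$, as long as $\alpha$ stays below $1$. Finally, for $\vartheta\le1$, the bound $G\ge G_\infty$ gives
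$$\frac L{n\delta^2G}\le\vartheta+2\vartheta^2\le3\vartheta.\tag{4}$$

## B The Variational Problem

Write $q=\pi\beta$, and let $\Gamma$ denote the objective in (2). In the variables $(\pi,q)$ the program is convex, since the constraints read $\sum_jq_j=1$ and $\sum_j(q_j-\pi_j)^2/\pi_j\le4\rho^2$. By Cauchy–Schwarz, for every index set $T$,
$$\Big(\sum_{j\in T}|q_j|\Big)^2\le\frac\Gamma{\epsilon^4}\Big(\epsilon^2\max_{j\in T}\sigma_j+\frac2n\sum_{j\in T}\sigma_j^2\Big).\tag{5}$$
Taking all indices shows that $G_\rho\ge\epsilon^4/(\sigma_1\epsilon^2+2\|\sigma\|^2/n)>0$.

### B.1 Proof of Proposition 2.1

With $y=w/\sigma$, coordinatewise maximization gives
$$\Gamma=\max_{w\in\ell^2}\Big\{\epsilon^2\sum_j(2y_jq_j-\sigma_jy_j^2\pi_j)-\frac2n\|w\|^2\Big\}.$$
The expression in braces is affine in $(\pi,q)$. It is concave and continuous in $w$, with weakly compact superlevel sets. The minimax theorem therefore gives
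$$G_\rho=\max_w\Big\{\tau(w)\epsilon^2-\frac2n\|w\|^2\Big\},\qquad\tau(w)=\inf_{\pi,\beta}\mathbb E_\pi[2y\beta-\sigma y^2],$$
where the infimum is over feasible pairs. Let $w$ be a maximizer and put $\tau=\tau(w)>0$. Then $w$ has minimal norm among all $w'$ with $\tau(w')\ge\tau$.

If $\rho=0$, then $\tau(w)=\inf_j(2w_j-w_j^2)/\sigma_j$. Minimality gives $w_j=1-\sqrt{1-\tau\sigma_j}\le\tau\sigma_j$. This proves (3) in this case, and also the formula for $G_0$.

Now let $\rho>0$. The convex program defining $\tau(w)$ remains feasible when the right sides of $\mathbb E_\pi(\beta-1)=0$ and $\mathbb E_\pi(\beta-1)^2\le4\rho^2$ are slightly perturbed. Hence it has Lagrange multipliers $u\in\mathbb R$ and $v\ge0$. Put $t=\tau+4\rho^2v$. Evaluating the Lagrangian at point masses gives
$$2y_jx-\sigma_jy_j^2\ge t+2u(x-1)-v(x-1)^2\qquad\text{for all }j\text{ and }x\in\mathbb R.\tag{6}$$
Conversely, any $y$ that satisfies (6) for some $u$ has $\tau(\sigma y)\ge\tau$. Setting $x=g_j/h_j$ and multiplying by $\sigma_jh_j^2$ yields
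$$2w_jg_jh_j-w_j^2h_j^2\ge\sigma_j\big[th_j^2+2uh_j(g_j-h_j)-v(g_j-h_j)^2\big].$$
This also holds when $h_j=0$. Summing over $j$ proves (3).

It remains to show that $0\le y_j\le2\tau$. Taking $x=1$ in (6) gives $y_j\ge t/2$ and $t\sigma_1\le1$. In particular the filter $w'=\tau\sigma$ has $\tau(w')=2\tau-\sigma_1\tau^2\ge\tau$. By minimality some $y_j\le\tau$, and so $t\le2\tau$.

If $v=0$, then (6) forces $y$ to be constant and we are done. If $v>0$, then (6) says that $Q_{j,u}(y_j)\ge0$, where
$$Q_{j,u}(y)=2y-\sigma_jy^2-t-(y-u)^2/v.$$
Let $u'$ be the point of $[0,t]$ nearest to $u$. We claim that $Q_{j,u'}(\min\{y_j,t\})\ge0$.

- If $y_j\le t$, this follows from $|y_j-u'|\le|y_j-u|$.
- If $y_j>t$ and $u\ge t$, then $Q_{j,u'}(t)=t-\sigma_jt^2\ge0$.
- If $y_j>t>u$, then $Q_{j,u'}(y_j)\ge0$. The smaller root of the concave quadratic $Q_{j,u'}$ is at most $(tv+u'^2)/(v+u')\le t$. Hence $Q_{j,u'}(t)\ge0$.

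Minimality now gives $y_j\le t\le2\tau$ for all $j$. ∎

### B.2 Proof of Proposition 2.2

Let $q$ be the probability vector proportional to $\sigma_1\epsilon^2\mathbf 1\{j=1\}+2\sigma_j^2/n$ on $j\le J$. Put $x=1/(1+4\rho^2)$ and $\pi_j=(1-x)\mathbf 1\{j=1\}+xq_j$. Then $\beta\le1/x$, so $\mathbb E_\pi\beta^2\le1/x$ and the pair is feasible. Letting $J\to\infty$,
$$G_\rho\le\frac1{1-x}\cdot\frac{\epsilon^4}{\sigma_1\epsilon^2+2\|\sigma\|^2/n}.$$
Together with (5), this gives the formula for $G_\infty$ and the last claim.

Next put $a=2\|\sigma\|^2/(n\sigma_1\epsilon^2)$. Since $1-\sqrt{1-t\sigma_j}\ge t\sigma_j/2$,
$$G_0/G_\infty\le(1+a)\max_{0\le s\le1}(s-as^2/4).$$
The right side is $(1+a)(1-a/4)\le25/16$ for $a\le2$, and $1+1/a\le3/2$ otherwise. ∎

### B.3 Perturbations

**Lemma B.1.** *Let $\gamma$ be small.*

*(a) If $G_\rho(\sigma)\le2\epsilon^4/(\varsigma\epsilon^2+2\varsigma^2/n)$ and $\|\sigma-\sigma'\|\le\gamma^3\varsigma$ for some $\varsigma>0$, then $G_\rho(\sigma')\le(1+c\gamma)G_\rho(\sigma)$.*

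*(b) There is a feasible pair with $\Gamma\le(1+c\gamma)G_\rho$ such that either $\beta\equiv1$, or else $\rho\ge\gamma^2$, $\|\beta\|_\infty\le c_\gamma$ and $\operatorname{var}_\pi\beta\le4(1-\gamma)^2\rho^2$.*

*Proof.* The value $G_\rho$ is convex in $\rho^2$, and $G_0\le2G_\rho$. Hence
$$G_{(1-x)\rho}\le(1+2x)G_\rho\qquad(0\le x\le1).\tag{7}$$
Suppose that $\sum_T|q_j|\le x<1$. To *delete* $T$, restrict $\pi$ and $q$ to the complement of $T$ and rescale each to have sum one. The new pair is feasible for $\rho/(1-x)$. Deletion multiplies $\Gamma$ by at most $(1-x)^{-2}$, and $\|\beta\|_\infty$ by at most $(1-x)^{-1}$.

(a) Take a pair with $\Gamma\le(1+\gamma)G_\rho(\sigma)$, and let $T=\{j:\sigma'_j<(1-\gamma)\sigma_j\}$. Then $\sum_T\sigma_j^2\le\gamma^4\varsigma^2$, so (5) gives $\sum_T|q_j|\le2\gamma$. Delete $T$. Replacing $\sigma$ by $\sigma'$ now costs a factor of at most $(1-\gamma)^{-2}$, and (7) restores the value of $\rho$.

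(b) Suppose first that $\rho\le\gamma^2$, and take a nearly optimal pair. By Chebyshev's inequality $\pi\{|\beta-1|>\gamma\}\le4\gamma^2$. Condition $\pi$ on the complement of this set and put $\beta\equiv1$.

Otherwise let $\rho_1=(1-3\gamma)\min\{\rho,1/\gamma\}$. Proposition 2.2 and (7) give $G_{\rho_1}\le(1+c\gamma)G_\rho$. Take a nearly optimal pair for $\rho_1$. It has $\mathbb E_\pi\beta^2\le5/\gamma^2$, so $T=\{|\beta|>5/\gamma^3\}$ satisfies $\sum_T|q_j|\le\gamma$. Delete $T$. ∎

## C Proof of Theorem 3.1

The theorem is part (a) of the next result, applied to the basic chart.

**Proposition C.1.** *Fix $\eta\in(0,1)$ and a chart, and let $n\ge c_\eta n^\star(\sigma)$. Consider the triples in $H_0\cup H_1$ whose three members are covered by the chart.*

*(a) If $m\delta^2G\ge8(1+\eta)L$, then $\Psi$ errs with probability at most $\alpha/2$ on each of them.*

*(b) If $m\delta^2G\ge4(1+\eta)z^2$ and $m\ge m_0$, then some test does the same. Here $m_0$ depends only on $\eta,\mu,C$ and the chart.*

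### C.1 Signal and Noise

Put $h=P_Y\varphi-P_X\varphi$, $D=\|h\|_\sigma\ge\epsilon$ and $d=\nu-\delta/2$. Define $g$ by
$$P_Z\varphi-(1-\delta/2)P_X\varphi-(\delta/2)P_Y\varphi=d\,g.$$
Our task is to find the sign of $d$. Since $|d|\ge\delta/2$, the pair $(g,h)$ satisfies the hypotheses of (3) with $\rho=R/\delta$. Let
$$A=\langle g,wh\rangle,\qquad V_0=\|wh\|^2+\frac2n\|w\|^2,\qquad V=\frac{A^2\epsilon^2}{GD^2}.$$
By (3), $A\ge\tau D^2/2$ and
$$A^2/V_0\ge2A-V_0\ge\tau D^2-2\|w\|^2/n\ge GD^2/\epsilon^2.$$
Using also $G\le2G_\infty$, we obtain
$$V_0\le V,\qquad\frac{|d|A}{\sqrt V}\ge\frac{\delta\sqrt G}2,\qquad V\ge\frac{\tau^2}8\Big(\sigma_1D^2+\frac2n\|\sigma\|^2\Big).\tag{8}$$
Recall that $w\le2\tau\sigma$, that $\|g\|_\sigma^2\le(1+4\rho^2)D^2$, and that $(1+\rho^2)\sigma_1/\epsilon^2\le\vartheta n/L$. It follows that
$$\|w\|_\infty^2\le c\vartheta Vn/L,\qquad\|wg\|^2\le c\vartheta A^2n/L.\tag{9}$$
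Covering implies $\|h\|\le2$. Thus $\epsilon^2\le4\sigma_1$ and $n\ge L/(4\vartheta)$. Consequently $kB\ge(1-2\gamma)n$ and $n/k\le2B\le2L$.

### C.2 The Training Phase

By Markov's inequality, an observation is truncated with probability at most $L/(n\sqrt\vartheta)$. Let $\bar u=P_Y\phi-P_X\phi$. By Cauchy–Schwarz,
$$|\langle v,\bar u-wh\rangle|\le2\|wv\|\big(L/(n\sqrt\vartheta)\big)^{1/2}\qquad(v\in\ell^2).\tag{10}$$
For small $\vartheta$, (9) therefore gives $\|\bar u-wh\|\le\gamma\sqrt V$ and $\langle g,\bar u\rangle\ge(1-\gamma)A$.

The centered vectors $\zeta_i=\phi(Y_i)-\phi(X_i)-\bar u$ satisfy
$$\mathbb E\langle v,\zeta_i\rangle^2\le2\|wv\|^2,\qquad\mathbb E\|\zeta_i\|^2\le2\|w\|^2,\qquad\|\zeta_i\|^2\le16\sqrt\vartheta\,n\|w\|^2/L.$$
Let $\xi_b$ be their average over block $b$. Call the block *good* if
$$|\langle g,\xi_b\rangle|\le\gamma A,\qquad|\langle\bar u,\xi_b\rangle|\le\gamma V,\qquad\|\xi_b\|^2\le2\|w\|^2/k+\gamma BV.$$
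By (9), the two inner products have variances at most $c\vartheta A^2$ and $c\vartheta V^2$. Also $\mathbb E\|\xi_b\|^2\le2\|w\|^2/k\le2BV$, and
$$\operatorname{var}\|\xi_b\|^2\le k^{-3}\mathbb E\|\zeta_1\|^4+2k^{-2}\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le c\sqrt\vartheta B^2V^2.$$
So a block is bad with probability at most $c\sqrt\vartheta/\gamma^2$.

We also need to control inner products between blocks. Fix $S\subseteq[B]$ and scan its blocks in order. *Keep* $b$ if it is good and $\langle\xi_b,\Xi\rangle\le\gamma BV$, where $\Xi$ is the sum of the vectors kept so far. By induction, the set $S'$ of kept blocks always satisfies
$$\|\Xi\|^2\le|S'|\big(2\|w\|^2/k+3\gamma BV\big)\le3B^2V.\tag{11}$$
Given the past, $\langle\xi_b,\Xi\rangle$ thus has variance at most $c\vartheta B^2V^2$. Hence each block is dropped with conditional probability at most $p_0=c\sqrt\vartheta/\gamma^2$.

Take a union bound over $S$ and over the dropped set. The probability that some $S$ loses more than $\gamma B$ blocks is at most $(4p_0^\gamma)^B$. This is at most $e^{-L}$ once $4p_0^\gamma\le e^{-1/\gamma}$, which holds for small $\vartheta$.

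Work outside this event. The set $S^*$ of good blocks has size at least $(1-\gamma)B$. For a large $S$ we have $|S'|\ge(1-3\gamma)B$, and (11) gives
$$\|u_{S'}\|^2\le\|\bar u\|^2+2\gamma V+\frac{2\|w\|^2/k+3\gamma BV}{|S'|}\le(1+c\gamma)V.$$
The vector $v_S$ is no longer than $u_{S'}$. If $S\subseteq S^*$, it is also an average over good blocks. Thus every large $S\subseteq S^*$ satisfies
$$\|v_S\|^2\le(1+c\gamma)V,\qquad\langle g,v_S\rangle\ge(1-2\gamma)A.\tag{12}$$

### C.3 Proof of Part (a)

Put $\ell=(1+\gamma)L$. We have $e^{\pm\psi(x)}\le1\pm x+x^2/2$. By a Chernoff bound, for covered $P$ each one-sided error of $\widehat Pf_v$ exceeds $\|v\|\sqrt{2\ell/N}$ with probability at most $e^{-\ell}$.

Condition on Phase 1. Except with probability $3\cdot2^Be^{-\ell}\le6e^{-L}$, all large $S$ satisfy
$$\operatorname{sign}(d)\,T_S\ge|d|\langle g,v_S\rangle-\|v_S\|\sqrt{2\ell}\,\big(m^{-1/2}+(\gamma n)^{-1/2}\big).$$
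For $S\subseteq S^*$, by (4), (8) and (12), the right side is at least
$$\|v_S\|\frac{\delta\sqrt G}2\Big(1-c\gamma-\sqrt{\frac{1+\gamma}{1+\eta}}-c\sqrt{\vartheta/\gamma}\Big)>0.$$
Under $H_1$, the choice $S^\circ=S^*$ gives $\Psi=1$. Under $H_0$, every candidate $S^\circ$ contains the large set $S=S^\circ\cap S^*$, for which $T_S<0$, so $\Psi=0$. The error probability is at most $7e^{-L}\le\alpha/2$. ∎

### C.4 Proof of Part (b)

For $\alpha$ below some $\alpha_0(\eta)$, the claim follows from (a) with $\eta/2$, because $z^2\sim2L$.

Let $\alpha\ge\alpha_0$. Run the test with $B=1$, and with sample means in place of Catoni's estimates. Write $v$ for the single trained vector. By Section C.2, it satisfies (12) with probability at least $1-\gamma$. By (4), (8) and Chebyshev's inequality, the errors in the $X$ and $Y$ means total at most $\gamma|d|A$, except with a further probability $\gamma$.

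Let the superscript $>J$ denote restriction to coordinates $j>J$. From (10) and $w\le2\tau\sigma$,
$$\mathbb E\|v^{>J}\|^2\le c\tau^2\big(\sigma_{J+1}D^2+\|\sigma^{>J}\|^2/n\big).$$
By (8), this is at most $\gamma^3V$ for some $J$ depending only on $\gamma$ and $\sigma$. With probability at least $1-\gamma$, these coordinates then change the centered $Z$ mean by at most $\gamma\sqrt{V/m}$.

The squares of $\varphi_1,\dots,\varphi_J$ are uniformly integrable over $P_Z\in\mathcal D$. So Lindeberg's theorem applies to the first $J$ coordinates of $v/\sqrt V$, uniformly over $P_Z$ and over $v$ satisfying (12). The variance is at most $1+c\gamma$. For $m\ge m_0$, the error probability is therefore at most
$$1-\Phi\big((1-c\gamma)\sqrt{1+\eta}\,z\big)+c\gamma.$$
For small $\gamma$, this is at most $\alpha/2$ for all $\alpha\in[\alpha_0,1/2]$. ∎

## D Lower Bounds in a Local Model

A *local model* consists of a law $P$ whose density is at most some $C'<C$, together with bounded, centered, orthonormal functions $\chi=(\chi_1,\dots,\chi_J)$ in $L^2(P)$, where $J\ge2$. Writing $P_g=(1+\langle g,\chi\rangle)P$, we require
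$$\operatorname{MMD}(P_g,P_{g'})=\|g-g'\|_\sigma$$
for some $\sigma_1\ge\dots\ge\sigma_J>0$. Note that $P_g\in\mathcal D$ for all small $g$. Put $\kappa=\sup_x\|\chi(x)\|$.

**Proposition D.1.** *Fix $\eta\in(0,1)$ and a local model. There is $\epsilon_0>0$ such that the following holds whenever $(1+R)\epsilon\le\epsilon_0$ and some test has total error at most $\alpha$.*

*(a) We have $n\ge c\,n^\star(\sigma)$.*

*(b) If $n\ge c_\eta n^\star(\sigma)$, then $m\delta^2G(\sigma)\ge4(1-\eta)z^2$.*

Call an event *negligible* if its probability is at most $c\gamma^4\alpha^2$. Let $I=\Phi'\circ\Phi^{-1}$.

### D.1 Martingale Tools

**Lemma D.2.** *For each $\gamma>0$ there is $\gamma'>0$ with the following property. Let $\Psi\in[0,1]$ be a random variable with mean $b\in(0,1/2]$. Let $M$ be the terminal value of a martingale started at $0$, with predictable variation at most $1$ and increments bounded by $\gamma'/\sqrt{\log(1/b)}$. Then $\mathbb E[\Psi M]\le(1+\gamma)I(b)$.*

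*Proof.* With $t=\sqrt{2\log(1/b)}$ we have $\mathbb Ee^{tM}\le\exp(e^{2\gamma'}t^2/2)$. By Jensen's inequality,
$$\mathbb E[\Psi M]\le\frac bt\log\frac{\mathbb Ee^{tM}}b\le e^{2\gamma'}bt.$$
Since $I(b)\sim bt$ as $b\to0$, this settles the case $b\le b_0(\gamma)$.

For $b\ge b_0$, append small increments with independent random signs until the predictable variation equals $1$. This leaves $\mathbb E[\Psi M]$ unchanged. Martingales with unit predictable variation and vanishing increments converge in law to $N(0,1)$ [18, Corollary 3.1]. Their second moments equal $1$, so $\mathbb E(M-x)_+$ converges too, uniformly in $x$. With $x=\Phi^{-1}(1-b)$,
$$\mathbb E[\Psi M]\le xb+\mathbb E(M-x)_+=I(b)+o(1)$$
uniformly as $\gamma'\to0$. ∎

### D.2 Differentiating the Power Function

Let $T(x)=1+\gamma-\gamma x^2$, and let $\omega_j$ be independent with density proportional to $T^{1/(2\gamma)-1}$ on $\{T>0\}$. Integration by parts gives
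$$\mathbb E[\omega_jf(\omega_j)]=\mathbb E[T(\omega_j)f'(\omega_j)].\tag{13}$$
In particular $\omega_j$ has mean $0$ and variance $1$. It serves as a bounded substitute for a Gaussian.

Consider a vector $h\in\mathbb R^J$ whose coordinates are either *fixed*, $h_j=\sqrt{s_j}$, or *random*, $h_j=\sqrt{s_j}\,\omega_j$. Given $h$ and $u\in[0,1]$, draw independent $x_i\sim P_{d_ih}$ for $i\le N\le3n$. Here $d_i=d_i(u)\in\mathbb R^J$ is affine in $u$, with derivative $\dot d_i$.

Choose $w\in[0,1]^J$ equal to $1$ on fixed coordinates. Put $\theta_j=(1-w_j)s_jT(\omega_j)$ and
$$\xi_i=\frac{\chi(x_i)}{1+\langle d_ih,\chi(x_i)\rangle},\qquad F_i=\dot d_iwh+\theta\sum_{k<i}(\dot d_id_k+d_i\dot d_k)\xi_k.$$
We assume that $\|d_i\|_\infty$, $\|\dot d_i\|_\infty$ and $n\|\theta\dot d_i\|_\infty$ are at most $c_\gamma$. We also assume that $\|h\|$ and $L/n$ are small in terms of $\gamma$ and the model. Given $h$, the $\xi_i$ are then independent and centered, with $\|\xi_i\|\le2\kappa$ and covariance at most $1+\gamma$ times the identity.

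**Lemma D.3.** *Let $F$ be the concatenation of $F_1,\dots,F_N$.*

*(a) Given $h$, write $F=F^0+\sum_k\mathcal A_k\xi_k$, and suppose that all $\|\mathcal A_k\|_{\rm op}\le a$. Outside a negligible event,*
$$\|F\|\le(1+\gamma)\,\mathbb E[\|F\|^2\mid h]^{1/2}+c_\gamma a\sqrt{nL}.$$

*(b) Let $\zeta\ge z$. Suppose that for every $u$ we have $\mathbb E_u\|F\|^2\le\zeta^2$, and that $\{\|F\|>\zeta\}$ is negligible. If the power $b(u)=\mathbb E_u\Psi$ of a test satisfies $b(0)+1-b(1)\le\alpha e^{3\gamma L}$, then $\zeta\ge(2-c\gamma)z$.*

*Proof.* (a) We use Bousquet's inequality [19] in the following form. Let $U$ be a sum of independent centered vectors of norm at most $r$, and let the covariance of $U$ have operator norm at most $s^2$. Then, with probability at least $1-e^{-x}$,
$$\|U\|\le(1+\gamma)\mathbb E\|U\|+s\sqrt{2x}+(1/3+1/\gamma)rx.$$
Apply this to $U=F-F^0$ with $r=2\kappa a$, $s^2=6na^2$ and $x=c_\gamma L$. As $\kappa^2L\le n$, the last two terms sum to at most $e=c_\gamma a\sqrt{nL}$. Bernstein's inequality similarly gives $\langle F^0,U\rangle\le e\|F^0\|$. Hence
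$$\|F\|^2\le(\|F^0\|+e)^2+\big((1+\gamma)\mathbb E\|U\|+e\big)^2,$$
and the triangle inequality in $\mathbb R^2$ gives the claim.

(b) The likelihood is $\Lambda=\prod_i(1+\langle d_ih,\chi(x_i)\rangle)$, so
$$\partial_u\Lambda=\sum_{i,j}\dot d_{ij}h_j\chi_j(x_i)\prod_{k\ne i}\big(1+\langle d_kh,\chi(x_k)\rangle\big).$$
Split the factor $h_j$ as $w_jh_j+(1-w_j)h_j$, and apply (13) to the second part. This gives
$$b'(u)=\mathbb E_u\Big[\Psi\Big(\sum_i\langle\dot d_iwh,\xi_i\rangle+\sum_{i\ne k}\langle\theta\dot d_id_k\xi_k,\xi_i\rangle\Big)\Big]=\mathbb E_u[\Psi M],$$
where $M=\sum_i\langle F_i,\xi_i\rangle$. This is a martingale sum for the filtration generated by $h,x_1,x_2,\dots$, and $F_i$ is predictable.

Fix $\gamma''>0$ small in terms of $\gamma$. Stop the martingale just before the first $i$ with $\sum_{k\le i}\|F_k\|^2>\zeta^2$ or $\|F_i\|>\gamma''/\kappa$, and call the result $M^\circ$.

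Given $h$, each $F_i$ is a vector of norm at most $c_\gamma\|h\|$, plus at most $3n$ independent centered vectors of norm at most $c_\gamma\kappa/n$. By Hoeffding's inequality, the second stopping rule applies with probability at most $6nJe^{-n/c'}$, where $c'$ depends on $\gamma$ and the model. This is negligible when $L/n$ is small. The first rule applies with negligible probability by assumption. Since $\mathbb E(M-M^\circ)^2\le\mathbb EM^2\le2\zeta^2$, Cauchy–Schwarz gives
$$\mathbb E|M-M^\circ|\le c\gamma^2\alpha\zeta.$$

Suppose that $\min\{b,1-b\}\ge\gamma\alpha$, so that $I(b)\ge\gamma\alpha/2$. The increments of $M^\circ$ are at most $2\gamma''$, and $\log(1/(\gamma\alpha))\le c_\gamma\zeta^2$. So Lemma D.2 applies to $M^\circ/(\sqrt{1+\gamma}\,\zeta)$, using $1-\Psi$ and $-M^\circ$ if $b>1/2$. We obtain $b'\le(1+c\gamma)\zeta I(b)$, that is,
$$\frac{d}{du}\Phi^{-1}(b(u))\le(1+c\gamma)\zeta.$$
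Raise each of $b(0)$ and $1-b(1)$ to $\gamma\alpha$ if it is smaller. Their sum is still at most $\alpha'=\alpha e^{4\gamma L}<1$. Integrating over $u$,
$$(1+c\gamma)\zeta\ge2\Phi^{-1}(1-\alpha'/2)\ge2\sqrt{z^2-8\gamma L}\ge(2-c\gamma)z.\qquad∎$$

### D.3 Lower Bound on $m$

We prove Proposition D.1(b). We may assume $m\delta^2G\le4z^2$, so that $m\le24\vartheta n$ by (4). Put $\rho=R/\delta$.

**The prior.** Take $(\pi,\beta)$ from Lemma B.1(b) and set $s_j=(1+\gamma)\epsilon^2\pi_j/\sigma_j$. Then modify the first coordinate by adding $\gamma G$ to both $s_1$ and $s_1\beta_1$. By Cauchy–Schwarz, this raises $\beta_1^2s_1^2/(s_1+2/n)$ by at most $\gamma G$.

Put $E=\sum_j\sigma_js_j$. Since $G\le\epsilon^2/\sigma_1$, we have $(1+\gamma)\epsilon^2\le E\le2\epsilon^2$. Moreover $s_1\ge\gamma G$, $\|\beta\|_\infty\le c_\gamma$, and
$$\sum_j\sigma_js_j(\beta_j-1)=0,\quad\sum_j\sigma_js_j(\beta_j-1)^2\le4(1-\gamma)^2\rho^2E,\quad\sum_j\frac{\beta_j^2s_j^2}{s_j+2/n}\le(1+c\gamma)G.\tag{14}$$

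Make coordinate $j$ fixed if $s_j>1/(\gamma n)$. Otherwise make it random, with $w_j=s_j/(s_j+2/n)$, so that $\theta_j\le2(1+\gamma)w_j/n$. For any given coefficients $a_j$, Hoeffding's inequality shows that, outside a negligible event,
$$\Big|\sum_ja_j(h_j^2-s_j)\Big|\le c_\gamma\Big(\frac Ln\sum_ja_j^2s_j\Big)^{1/2}.\tag{15}$$

List the observations in the order $X,Y,Z$. Take $d_i=-\frac12$ for $X$, $d_i=\frac12$ for $Y$, and
$$d_i=\delta u-\tfrac12+\delta(u-\tfrac12)(\beta-1)\quad\text{for }Z.$$
We have $\|h\|^2\le c_\gamma\epsilon^2/\sigma_J$ and $L/n\le\epsilon^2/\sigma_1$. Thus the assumptions of Section D.2 hold for small $\epsilon_0$.

**The endpoints.** For $u\in\{0,1\}$, the three laws are $P_{-h/2}$, $P_{h/2}$ and $P_{(\delta u-1/2)h+r}$, where $r=\delta(u-\frac12)(\beta-1)h$. We work outside a negligible event. By (15),
$$\|h\|_\sigma^2\ge(1-c_\gamma\sqrt\vartheta)E\ge\epsilon^2.$$
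If $\beta\equiv1$, the triple already lies in $H_u$. Otherwise $r$ is only approximately orthogonal to $h$, and we correct it to
$$r^\circ=r-\frac{\langle r,h\rangle_\sigma}{\|\sigma h\|^2}\,\sigma h,\qquad\text{so that}\quad\langle r^\circ,h\rangle_\sigma=0.$$
Let $H=\sum_j\sigma_j^2s_j\ge\gamma\sigma_1^2G$. By (4), (14) and (15), $\|\sigma h\|^2\ge H/2$ and $|\langle r,h\rangle_\sigma|\le c_\gamma\delta\sqrt{LH/n}$. Hence
$$\|r-r^\circ\|^2\le c_\gamma\delta^2L/n,\qquad\|r-r^\circ\|_\sigma^2\le c_\gamma\vartheta\delta^2\epsilon^2.$$
The same inequalities give
$$\|r\|_\sigma^2\le\big((1-\gamma)^2R^2+c_\gamma\sqrt\vartheta\,\delta^2\big)E.$$
Since $R\ge\gamma^2\delta$, it follows that $\|r^\circ\|_\sigma\le R\|h\|_\sigma$ for small $\vartheta$. So the corrected triple lies in $H_u$.

Under the corrected law, the likelihood ratio of the original law has moment of order $1/\gamma$ at most
$$(1+c_\gamma\|r-r^\circ\|^2)^m\le e^{c_\gamma\vartheta L}\le e^L.$$
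By Hölder's inequality, an error probability $p$ under the corrected law is at most $p^{1-\gamma}e^{\gamma L}$ under the original one. Therefore
$$b(0)+1-b(1)\le2(\alpha/2)^{1-\gamma}e^{\gamma L}+c\gamma^4\alpha^2\le\alpha e^{3\gamma L}.$$

**The information along the path.** We have $F_i=0$ for $i\le2n$. For $i>2n$,
$$F_i=\delta\beta\Big(wh+\theta\sum_{k\le2n}d_k\xi_k+2\theta\sum_{2n<k<i}d_k\xi_k\Big).$$
The squared coefficients in the first sum add up to $n/2$. Those in the second add up to at most $c_\gamma m\le\gamma n$. Consequently
$$\mathbb E[\|F\|^2\mid h]\le m\delta^2\Big(\sum_j\beta_j^2w_j^2h_j^2+(1+c\gamma)\frac2n\sum_{j\text{ random}}\beta_j^2w_j^2\Big).$$
On random coordinates, $w_j^2(s_j+2/n)=s_j^2/(s_j+2/n)$. On fixed coordinates, $s_j\le(1+2\gamma)s_j^2/(s_j+2/n)$. By (14), the bracket therefore has mean at most $(1+c\gamma)G$. By (4) and (15), it obeys the same bound outside a negligible event.

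Lemma D.3(a) applies with $a=c_\gamma\delta\sqrt m/n$. By (4), its remainder term is at most $c_\gamma\delta\sqrt{\vartheta mG}$. So we may take
$$\zeta^2=\max\{z^2,(1+c\gamma)m\delta^2G\}$$
in Lemma D.3(b). This yields $m\delta^2G\ge(4-c\gamma)z^2$. ∎

### D.4 Lower Bound on $n$

We prove Proposition D.1(a). Let $\mathbf a_j$ be the $j$th coordinate vector, scaled so that $\|\mathbf a_j\|_\sigma=\epsilon$. For small $g,g'$ we have $\operatorname{KL}(P_g\|P_{g'})\le2\|g-g'\|^2$. By the Pinsker and Bretagnolle–Huber inequalities, two laws that can be distinguished with total error $\alpha$ have divergence at least $cL$.

First compare the triples $(P_{-\nu\mathbf a_1},P_{(1-\nu)\mathbf a_1},P)$ for $\nu=0$ and $\nu=\delta$. This gives $n\ge c\sigma_1L/(\delta\epsilon)^2$.

If $R\ge2$, compare the triples $(P,P_{\mathbf a_2+x\mathbf a_1},P_{R\mathbf a_1})$ for $x=0$ and $x=2\delta/R$. Their residuals are at most $R\epsilon$, and $\nu=Rx/(1+x^2)$. They therefore lie in $H_0$ and $H_1$ respectively, and $n\ge cR^2\sigma_1L/(\delta\epsilon)^2$.

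It remains to obtain the term $\|\sigma\|\sqrt L/(\delta\epsilon^2)$. Fix a small universal $\gamma$. We may assume $\|\sigma\|^2\ge c_1L\sigma_1^2$ with $c_1$ large, since otherwise the first bound suffices. Make all coordinates random, with $s_j=2\epsilon^2\sigma_j/\|\sigma\|^2$ and $w=0$. By Hoeffding's inequality, outside a negligible event,
$$\|h\|_\sigma^2\ge2\epsilon^2-c\sqrt L\,\sigma_1\|s\|\ge\epsilon^2.$$
Take $d_i=-\delta u$ for $X$ and $d_i=1-\delta u$ for $Y$. Let $P_Z=P$, so that $Z$ only randomizes the test. The endpoints are exact mixtures with $\nu=\delta u$.

Suppose that $n\delta\|s\|\le c_2\sqrt L$ with $c_2$ small. Then $n\delta s_1\le1$, and $L/n$ is small by the first bound, so Section D.2 applies. We have $\mathbb E[\|F\|^2\mid h]\le c(n\delta\|s\|)^2$. In Lemma D.3(a) we can take $a=c\delta s_1\sqrt n$, for which $a\sqrt{nL}\le cn\delta\|s\|$.

For small $c_2$, the value $\zeta=z$ is thus admissible in Lemma D.3(b), which is a contradiction. Since $\|s\|=2\epsilon^2/\|\sigma\|$, the claim follows. ∎

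## E Proof of Theorem 3.2

The matrix $(\operatorname{cov}_P(e_i,e_j))$ has operator norm at most $C$. By Hölder's inequality for Schatten norms, $\Sigma_P$ is approximated in Hilbert–Schmidt norm by its $J\times J$ corner $\Sigma_P^{\le J}$, uniformly over $P\in\mathcal D$. So $\{\Sigma_P\}$ is precompact. By the Hoffman–Wielandt inequality, the $\ell^2$ distance between ordered spectra is at most the Hilbert–Schmidt distance between the operators.

Put $\bar\sigma=\sup_P\sigma_1(P)>0$ and $\iota=\gamma^3\bar\sigma$. A point mass $\pi$ in (2) shows that
$$G_K\le\epsilon^4/(\bar\sigma\epsilon^2+2\bar\sigma^2/n).$$
Hence Lemma B.1(a) applies, with $\varsigma=\bar\sigma$, to every $\sigma$ such that $G(\sigma)\le2G_K$.

### E.1 The Lower Bounds

Since $C\mu(\mathcal X)>1$, there is an everywhere positive density with supremum below $C$. Given $P\in\mathcal D$, mix in a small amount of it to obtain $P'$, with $\Sigma_{P'}$ close to $\Sigma_P$.

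On centered functions in $L^2(P')$, define $\mathcal T\chi=(\sqrt{\lambda_j}\,P'(\chi e_j))_j$. This operator is injective, satisfies $\mathcal T\mathcal T^*=\Sigma_{P'}$, and has
$$\|\mathcal T\chi\|=\operatorname{MMD}\big((1+\chi)P',P'\big).$$
Compress $\mathcal T^*\mathcal T$ to a large finite-dimensional space of bounded centered functions, and diagonalize. This produces a local model whose spectrum is within $\iota/2$ of $\sigma(P)$.

By precompactness, finitely many such models approximate every $\sigma(P)$ within $\iota$. For any values of the parameters, all of them have $n^\star(\sigma)\le2n_K^\star$, and one has $n^\star(\sigma)\ge n_K^\star/2$. By Lemma B.1(a), one has $G(\sigma)\le(1+c\gamma)G_K$. Proposition D.1, with the smallest $\epsilon_0$ among these models, proves (a) and the lower bound in (b).

### E.2 The Upper Bound

**Local charts.** Fix $P_0\in\mathcal D$, and put $\phi^0_j=\sqrt{\lambda_j}\,(e_j-\mathbf 1\{j\le J\}P_0e_j)$. Let
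$$\Sigma=(1+x)\Big(\Sigma_{P_0}^{\le J}+\frac xJ\mathrm{Id}\Big)\ \oplus\ \Big(1+\frac1x\Big)C\operatorname{diag}(\lambda_j)_{j>J}.$$
Choose $x$ small and then $J$ large, so that $\|\Sigma-\Sigma_{P_0}\|_{\rm HS}\le\iota$ for every $P_0$.

Let $\mathsf M(P)$ list the moments $Pe_i$ and $P(e_ie_j)$ for $i,j\le J$. By the inequality $(a+b)^2\le(1+x)a^2+(1+1/x)b^2$, there is $\iota'>0$ such that
$$\|\mathsf M(P)-\mathsf M(P_0)\|_\infty\le\iota'\quad\Longrightarrow\quad P\langle v,\phi^0\rangle^2\le\langle v,\Sigma v\rangle\ \text{ for all }v.$$
Let $(\sigma_j,v_j)$ be the eigenpairs of the two blocks of $\Sigma$, and put $\varphi_j=\langle v_j,\phi^0\rangle/\sqrt{\sigma_j}$. This is a chart that covers all such $P$.

The chart has $n^\star(\sigma)\le2n_K^\star$ and $G(\sigma)\ge(1-c\gamma)G_K$. Indeed, if $G(\sigma)<G_K$, then Lemma B.1(a) gives $G_K\le G(\sigma(P_0))\le(1+c\gamma)G(\sigma)$.

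**Choosing a chart.** Fix finitely many laws $P_0$ whose moment vectors form an $\iota'/4$-net of $\mathsf M(\mathcal D)$. Let $m\ge(1+\eta/2)4z^2/(\delta^2G_K)$. Then
$$m\ge\frac{c\bar\sigma L}{\delta^2\epsilon^2},\qquad n\ge\frac{(1+R^2)\bar\sigma L}{\delta^2\epsilon^2}.\tag{16}$$
Use a fraction $\gamma$ of each sample to estimate its moment vector by truncated sample means. The functions $e_i$ and $e_ie_j$ are uniformly integrable over $\mathcal D$. So for small $\epsilon_0$, Hoeffding's inequality and (16) give accuracy $\iota'/8$ with probability at least $1-\gamma\alpha/2$. Work on this event.

Suppose that all three estimates lie within $3\iota'/4$ of one point of the net. Its chart then covers the triple. Apply Proposition C.1(b) to the remaining data, with $\eta/4$ in place of $\eta$ and $(1-\gamma)\alpha$ in place of $\alpha$. These changes alter $m$, $G$ and $z^2$ by factors $1+O(\gamma)$, and $m\ge m_0$ holds by (16). Each error probability is at most $(1-\gamma)\alpha/2$.

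**The remaining case.** Otherwise $\mathsf M(P_Y)$ or $\mathsf M(P_Z)$ differs from $\mathsf M(P_X)$ by at least $3\iota'/8$. Each function listed in $\mathsf M$ can be approximated in $L^1(P)$, uniformly over $\mathcal D$, by a truncation in $L^2(\mu)$. It can therefore be approximated by a finite combination of the $e_j$. Also
$$|Pe_j-Qe_j|\le\operatorname{MMD}(P,Q)/\sqrt{\lambda_j}.$$
Hence $P_Y$ or $P_Z$ is at MMD at least $\iota''$ from $P_X$, where $\iota''>0$ depends only on $\gamma,K,\mu,C$.

Under $H_0$ this forces $D=\operatorname{MMD}(P_X,P_Y)\ge\epsilon_1$, where $\epsilon_1=\iota''/(1+R)$. The ratio $\epsilon_1/\epsilon\ge\iota''/\epsilon_0$ can be made as large as we please. By (16), the remaining data then suffice for each of the following tests at error $\gamma\alpha$.

1. The test of Theorem 3.1 with separation $\epsilon_1/2$.
2. A test of $D\ge\epsilon_1$ against $D\le\epsilon_1/2$. Take the median, over $c_\gamma L$ blocks, of the unbiased U-statistic for $D^2$. By the Hoeffding decomposition, its variance on a block of size $k$ is at most $c(C\|\lambda\|_\infty D^2/k+C^2\|\lambda\|^2/k^2)$.

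Reject $H_0$ if either test rejects. Under $H_0$ both accept, except with probability $2\gamma\alpha$. Under $H_1$ the first rejects if $D\ge\epsilon_1/2$, and the second rejects otherwise, except with probability $\gamma\alpha$.

In all cases the error under each hypothesis is at most $\alpha/2$. By (16), rounding the sample sizes to integers is absorbed by the slack in $\eta$. ∎

## F Limitations and Future Directions

We do not determine the constant in the window $c\,n_K^\star<n<c_\eta n_K^\star$. There $m^\star$ is at least of order $n$, so the real data also help in learning the witness. Theorem 3.1 holds at every separation, but Theorem 3.2 needs $(1+R)\epsilon$ below a kernel-dependent threshold, which we have not optimized.

The test of Section 2.3 needs the spectrum of the kernel and examines $2^{O(1+\gamma L)}$ sets of blocks. The constant $c_\eta$ from our proof is large, and we have not evaluated the test empirically. Finally, the kernel that defines the separation is fixed in advance. Exact constants for kernels learned from a rich family remain open.
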